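# On Bandit Multiple Testing under Shared Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Huber's contamination model, effects below a level set by the contamination rate cannot be discovered with any number of samples. We ask whether this barrier survives when the arms share a noise law and an outlier distribution, both unknown. We show that it disappears at every rate $\varepsilon<1$. Two distinct arm means suffice if the rate is known. If only an upper bound on the rate is known, three suffice and two do not. In both cases we determine the minimax sample complexity below the barrier up to constants, for sub-Gaussian and heavy-tailed noise. At a fixed rate, it equals the cost of the uncontaminated problem plus a calibration cost that does not depend on the number of arms. We also determine, up to constants, how far the outlier distributions may differ before the barrier returns.

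## 1 Introduction

Suppose that a laboratory screens $K$ compounds on one instrument, and that a fraction $\varepsilon$ of the readings are faulty. Zhou and Liu (2026) study how to allocate such measurements while controlling the false discovery rate (FDR). Their guarantees require $\varepsilon\le1/7$ and effects above $14\sigma\sqrt\varepsilon$, where $\sigma$ is the noise scale. Some lower limit on the effects is unavoidable in their model, which gives each arm its own outlier distribution.

A faulty instrument, however, may behave the same way whichever compound it measures. In every experiment of Zhou and Liu, the arms are shifts of one noise law and share one outlier distribution. This suggests a question: *can the arms be used to decontaminate one another, and at what cost?*

Common outliers cancel when two arms are compared, so ranking the arms is easy. The hypotheses, though, concern an absolute threshold, and no arm has a known mean. The difficulty is to recover absolute position from differences alone.

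### 1.1 Problem Statement

We normalize the threshold to $0$ and the scale to $1$. In an instance $\nu$, a pull of arm $j\in[K]$ returns an independent draw from
$$\tilde{\mathbb P}_j=(1-\varepsilon_\nu)\,\mathrm{Law}(\mu_j+Z)+\varepsilon_\nu\mathbb Q_j,\qquad \mu_j\in[-1,1].\tag{1}$$
The noise $Z$ has mean zero. Its law is an unknown member of a known class: either the $1$-sub-Gaussian laws, or the class $\mathcal N_p$ of laws with $\mathbb E|Z|^p\le1$, where $1<p\le4$. In both cases $\mathbb E|Z|\le1$.

The outlier distributions are arbitrary subject to $\mathrm{TV}(\mathbb Q_j,\mathbb Q_k)\le\theta$ for all $j,k$. Thus $\theta=0$ means shared contamination, and $\theta=1$ imposes no restriction.

Fix $\varepsilon\in(0,1)$. In the *known-rate* model, $\varepsilon_\nu=\varepsilon$. In the *unknown-rate* model, $\varepsilon_\nu\in[0,\varepsilon]$. We write $\rho=1-\varepsilon$ and $\rho_\nu=1-\varepsilon_\nu\ge\rho$.

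Let $\mathcal H_1=\{j:\mu_j>0\}$ and $\mathcal H_0=[K]\setminus\mathcal H_1$. After pull $t$, the player reports a set $\mathcal S_t\subseteq[K]$.

**Definition 1 (FDR-$\delta$).** An algorithm is FDR-$\delta$ if $\mathbb E\big[|\mathcal S_t\cap\mathcal H_0|/(|\mathcal S_t|\vee1)\big]\le\delta$ at every time $t$, on every instance of the model.

**Definition 2 (Target Class).** The class $\mathcal C$ consists of the instances in which:

- exactly $m$ arms are non-null, and each has mean at least $\Delta$;
- the means have spread $\mu_{\max}-\mu_{\min}\ge D$;
- in the unknown-rate model, some mean is at distance at least $G$ from both $\mu_{\min}$ and $\mu_{\max}$.

When a null arm exists, the second condition is automatic for $D=\Delta$. The third is vacuous for $G=0$.

**Definition 3 (Minimax Sample Complexity).** $T^*$ is the least $T$ for which some FDR-$\delta$ algorithm has true positive rate (TPR) $\mathbb E|\mathcal S_t\cap\mathcal H_1|/m\ge1-\delta$ for all $t\ge T$ and all $\nu\in\mathcal C$. If there is no such $T$, then $T^*=\infty$.

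Our contributions are the following.

- We give matching upper and lower bounds on $T^*$ below the contamination barrier, for known and unknown rates.
- We locate the value of $\theta$ at which $T^*$ becomes infinite, up to constants.
- We show that adaptive sampling can save a factor of order $K$ over uniform sampling, even when all effects are equal.
- We extend the upper bounds to an adaptive adversary who cannot see which arm is pulled.

### 1.2 Related Work

**Bandit Multiple Testing.** The FDR and TPR formulation is due to Jamieson and Jain (2018). Xu, Wang, and Ramdas (2021) combine e-processes with the e-BH procedure of Wang and Ramdas (2022), and describe the rule that samples the largest e-value. Zhou and Liu (2026) analyze that rule under contamination. Lin et al. (2026) give sample complexity bounds for general e-processes in terms of their growth rates. Below the barrier, no test based on one arm's own data has worst-case power exceeding its level, so evidence must be built across arms.

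**Robust Statistics.** The barrier is standard in the model of Huber (1964); see Chen, Gao, and Ren (2018). It appears in bandits in Altschuler, Brunel, and Malek (2019), and in confidence sequences in Wang and Ramdas (2023). It can be avoided by restricting the shape of the outliers, as with one-sided contamination (Carpentier et al. 2021) or mean-shift contamination (Diakonikolas et al. 2025). We leave their shape unrestricted.

**Mixtures with Shared Components.** Removing a common component by subtraction is an old idea, used for example by Imbens and Rubin (1997). Katz-Samuels, Blanchard, and Scott (2019) demix samples whose mixing weights differ. Milhaud et al. (2024) test whether two samples share an unknown component when the other components are known. The closest identification results are those of Kitamura and Laage (2018), who identify mixtures of regressions from variation in a covariate. At $\theta=0$, model (1) is formally such a mixture, with the arm as covariate. To our knowledge, the minimax rates below, the separation between two and three means, and the threshold in $\theta$ are new.

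## 2 Algorithm

Define
$$M=\begin{cases}\Delta^{-1/(p-1)}&\text{for }\mathcal N_p,\\ \sqrt{\log(1/\Delta)}&\text{for sub-Gaussian noise,}\end{cases}\qquad V=1+\varepsilon M^4 .$$
Let $\eta=c_0\Delta$, where $c_0$ is a small absolute constant. Choose $N=C_1M\ge3$ so that every law in the noise class satisfies
$$\mathbb E\big[(1+|Z|)\mathbb I\{|Z|\ge N-1\}\big]\le\eta.\tag{2}$$
The left side is at most $2(N-1)^{1-p}$ for $\mathcal N_p$, and at most $3e^{-(N-1)^2/4}$ for sub-Gaussian noise. For $\Delta\le1/e$, the constant $C_1$ can therefore be chosen to depend only on the class.

### 2.1 Contrasts Between Arms

For a bounded function $\psi$, define
$$\Gamma_{jk}(\psi)=\rho_\nu\big(\mathbb E\psi(\mu_j+Z)-\mathbb E\psi(\mu_k+Z)\big).$$
A *probe* of $(j,k,\psi)$ draws a fair sign $s$, pulls $j$ if $s=1$ and $k$ otherwise, and returns $2s\psi(R)$, where $R$ is the observation. Its mean $\tilde\Gamma_{jk}(\psi)$ satisfies
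$$|\tilde\Gamma_{jk}(\psi)-\Gamma_{jk}(\psi)|=\varepsilon_\nu\Big|\int\psi\,d(\mathbb Q_j-\mathbb Q_k)\Big|\le2\varepsilon\theta\|\psi\|_\infty.\tag{3}$$

We use four functions. Let $\psi_0$ clip its argument to $[-3,3]$, and let $\psi_1$ clip it to $[-N,N]$. Put $\psi_2=\psi_1^2/2$ and $\chi(x)=e^{\mathrm ix/2}$. Write $z_j=\chi(\mu_j)$ and $B_{jk}=\Gamma_{jk}(\chi)$.

**Lemma 1.** *Let $d=\mu_b-\mu_a>0$ and $\bar\mu=(\mu_a+\mu_b)/2$. Then:*

1. *$\Gamma_{ba}(\psi_0)\ge\rho_\nu d/2$.*
2. *$|\Gamma_{ba}(\psi_1)-\rho_\nu d|\le\eta\rho_\nu d$ and $|\Gamma_{ba}(\psi_2)-\rho_\nu d\bar\mu|\le\eta\rho_\nu d$.*
3. *For all $j,k$, we have $B_{jk}=\rho_\nu\mathbb E[\chi(Z)](z_j-z_k)$ and $\rho_\nu|\mu_j-\mu_k|/5\le|B_{jk}|\le\rho_\nu|\mu_j-\mu_k|/2$.*
4. *If $\mu_g\notin\{\mu_a,\mu_b\}$, then $(B_{bg}/B_{ga})^2$ is a positive multiple of $e^{\mathrm id/2}$.*

By part 2, a ratio of two contrasts gives the absolute position of the midpoint $\bar\mu$. If the rate is known, part 2 also gives the distance $d$. Otherwise part 4, which is the inscribed angle theorem, obtains $d$ from a third arm. Once two means are located, part 3 locates every other mean using only the function $\chi$, which has modulus one.

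### 2.2 Calibration

Reference arms are selected by a knockout tournament, following Feige et al. (1994) and Falahatgar et al. (2017).

**Lemma 2.** *Suppose each arm has a score that can be estimated within $\alpha$, with conditional failure probability at most $\beta$ given the past, using $O(\alpha^{-2}\log(2/\beta))$ pulls for any $\alpha,\beta\in(0,1)$. Then $O(K\alpha^{-2}\log(2/\beta))$ pulls suffice to find, with probability at least $1-\beta$, an arm whose score is within $\alpha$ of the largest.*

**Algorithm 1: Calibration.** Each tournament and each estimate is run with failure probability $\delta/32$. Estimates are averages of probes.

1. Run tournaments with accuracy $\rho\eta$ for the scores $\tilde\Gamma_{k1}(\psi_0)$ and $-\tilde\Gamma_{k1}(\psi_0)$. Call the winners $b$ and $a$, respectively.
2. Estimate $\tilde\Gamma_{ba}(\psi_1)$, $\tilde\Gamma_{ba}(\psi_2)$ and $\tilde\Gamma_{ba}(\chi)$ within $\rho\eta D$. Call the estimates $\hat A_1,\hat A_2,\hat B_{ba}$. Halt if $\hat A_1<\rho D/2$.
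3. If the rate is known, set $\hat d=\hat A_1/\rho$. Otherwise:
   - Run a tournament with accuracy $\rho\eta$ for the score $\min\{|\tilde\Gamma_{bk}(\chi)|,|\tilde\Gamma_{ka}(\chi)|\}$. Call the winner $g$.
   - Estimate $\tilde\Gamma_{bg}(\chi)$ and $\tilde\Gamma_{ga}(\chi)$ within $\rho\eta G$, obtaining $\hat B_{bg}$ and $\hat B_{ga}$. Halt if either has modulus below $\rho G/10$.
   - Set $\hat d=2\operatorname{Arg}\big((\hat B_{bg}/\hat B_{ga})^2\big)$.
4. Set $\hat z_a=\chi(\hat A_2/\hat A_1-\hat d/2)$, $\hat z_b=\chi(\hat A_2/\hat A_1+\hat d/2)$ and $\kappa=(\hat z_b-\hat z_a)/\hat B_{ba}$. Halt if $\kappa$ is undefined or $|\kappa|>6/\rho$.

The reported set is empty during calibration, and stays empty after a halt.

### 2.3 False Discovery Rate Control and Sampling

Given nonnegative $E_1,\dots,E_K$, let $j^*$ be the largest $j$ such that at least $j$ of them are at least $K/(\alpha j)$. The procedure $\mathrm{eBH}[\alpha]$ rejects $\{k:E_k\ge K/(\alpha j^*)\}$, and rejects nothing if there is no such $j$. If $\mathbb E[E_k]\le1$ for every null $k$, its FDR is at most $\alpha$ under arbitrary dependence (Wang and Ramdas 2022).

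**Algorithm 2: Testing.** Run Algorithm 1. Unless it halts, set $\lambda=\rho\Delta/140$ and $E_k=1$ for all $k$. Repeat the following while an unrejected arm remains.

1. Choose an unrejected arm $k$ with the largest $E_k$, and take one probe $\xi$ of $(k,a,\chi)$.
2. Set $Y=\frac{\rho}{14}\big[\operatorname{Im}(\hat z_a+\kappa\xi)-\Delta/5\big]$ and multiply $E_k$ by $e^{\lambda Y}$.
3. Report $\mathrm{eBH}[\delta/2](E_1,\dots,E_K)$.

Since $|\xi|=2$ and $|\kappa|\le6/\rho$, we always have $|Y|\le1$.

## 3 Theoretical Guarantees

Below, $c$ is a sufficiently small constant and $C$ a sufficiently large one. These constants, and those implicit in $\asymp$, depend only on the noise class.

**Assumption 3.** We have $K\ge8$, $1\le m\le K/2$, $\delta\le1/20$ and $0<\Delta\le D\le1$. The effect lies below the contamination barrier: $\Delta\le c\,\varepsilon^{1-1/p}$ for $\mathcal N_p$, and $\Delta\le c\,\varepsilon$ for sub-Gaussian noise.

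**Theorem 4 (Sample Complexity for a Known Rate).** *Under Assumption 3, let $\Lambda=\rho\Delta D/M^2$. If $\varepsilon\theta\le c\Lambda$, then*
$$T^*\asymp\frac1{(1-\varepsilon)^2\Delta^2}\left[K\log\frac1\delta+m\log\frac Km+\frac{1+\varepsilon M^4}{D^2}\log\frac1\delta\right],$$
*and Algorithm 2 attains this bound. If $\varepsilon\theta\ge C\Lambda$, then $T^*=\infty$.*

**Remark 5.** The first two terms are necessary even without contamination. Hence, once $K\ge V/D^2$, shared contamination costs only a factor of order $(1-\varepsilon)^{-2}$. With the same parameters and $\theta=1$, no number of samples suffices.

**Theorem 6 (Sample Complexity for an Unknown Rate).** *Under Assumption 3, suppose that $\Delta\le c\varepsilon$ and that either $G=0$ or $\Delta\le G\le D/2$. Let $\Lambda=\rho\Delta\min\{D/M^2,G\}$. If $G>0$ and $\varepsilon\theta\le c\Lambda$, then*
$$T^*\asymp\frac1{(1-\varepsilon)^2\Delta^2}\left[K\log\frac1\delta+m\log\frac Km+\Big(\frac{1+\varepsilon M^4}{D^2}+\frac1{G^2}\Big)\log\frac1\delta\right],$$
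*and Algorithm 2 attains this bound. If $\varepsilon\theta\ge C\Lambda$, then $T^*=\infty$. In particular, $T^*=\infty$ when $G=0$, even if $\theta=0$.*

**Remark 7.** Sharing the outliers is not enough by itself. If each arm may have its own noise law, then $T^*=\infty$ even for $\theta=0$ and a known rate. Some spread is also necessary: an instance with all means equal to $\Delta$ can be indistinguishable from one with all means zero.

The upper bounds are proved in Appendix A. The lower bounds and Remark 7 are proved in Appendix B.

## 4 Examples

Fix $\varepsilon$ and $\delta$, and take $\theta=0$ with a known rate. As $\Delta\to0$, the calibration cost in Theorem 4 has the following orders.

| Noise class | $D=1$ | $D=\Delta$ |
|---|---|---|
| Sub-Gaussian | $\Delta^{-2}\log^2(1/\Delta)$ | $\Delta^{-4}\log^2(1/\Delta)$ |
| $p=4$ | $\Delta^{-10/3}$ | $\Delta^{-16/3}$ |
| $p=2$ | $\Delta^{-6}$ | $\Delta^{-8}$ |
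| $p=3/2$ | $\Delta^{-10}$ | $\Delta^{-12}$ |

Heavy tails affect only this one-time cost. The cost per arm is the same in all four rows.

Sampling arms uniformly at random requires at least order $K/m$ times the calibration cost (Appendix B.3). For example, take $m=2$, $p=2$ and $D=\Delta$. Algorithm 2 uses $O(K\Delta^{-2}+\Delta^{-8})$ pulls, whereas uniform sampling needs $\Omega(K\Delta^{-8})$. Adaptivity thus saves a factor of order $K$ whenever $K\le\Delta^{-6}$.

## 5 Extensions

### 5.1 A Blinded Adversary

Suppose an adversary chooses a new outlier distribution $\mathbb Q_t$ in every round. It knows the instance, the past, and the pair about to be probed, but not the probe's sign.

**Proposition 8.** *The upper bounds of Theorems 4 and 6 for $\theta=0$ hold against this adversary.*

*Proof.* Given the past and $\mathbb Q_t$, a probe has mean exactly $\Gamma_{jk}(\psi)$. The range and second-moment bounds of Appendix A.2 also hold conditionally. Replace Bernstein's inequality there by its martingale form (Freedman 1975). The other steps already use only conditional guarantees. ∎

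### 5.2 Unknown Gaps

**Proposition 9.** *Let $\theta=0$ and $\delta\le1/20$. In the known-rate model, a single FDR-$\delta$ algorithm has TPR tending to $1$ on every instance with $\mathcal H_1\neq\emptyset$ and at least two distinct means. In the unknown-rate model, the same holds with three distinct means.*

*Proof.* For each sufficiently large $r$, run a copy of Algorithm 2 with $\Delta=G=2^{-r}$, $D=2^{1-r}$ and level $\delta_r=\delta/(r(r+1))$. Interleave the copies on a deterministic schedule that serves each infinitely often, and report the union of their sets. The false discovery proportion of a union is at most the sum of the individual proportions, so the FDR is at most $\delta$.

Any instance in the statement belongs to the target class of copy $r$ for all large $r$. The algorithm does not use $m$, and Appendix A uses neither $K\ge8$ nor $m\le K/2$. Hence the TPR is eventually at least $1-\delta_r$, for every large $r$. ∎

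## 6 Conclusion

When the arms share their noise and their outliers, the contamination barrier is replaced by a one-time calibration cost. We have determined this cost, and the tolerable variation in the outliers, up to constants. The results assume a known common bound on the scale of the noise and the means. For sub-Gaussian noise, the matching bounds do not cover effects between the orders $\varepsilon$ and $\varepsilon\sqrt{\log(1/\varepsilon)}$. We have not optimized the constants or run simulations.

## References

Altschuler, J.; Brunel, V.-E.; and Malek, A. 2019. Best arm identification for contaminated bandits. *JMLR*.

Carpentier, A.; Delattre, S.; Roquain, E.; and Verzelen, N. 2021. Estimating minimum effect with outlier selection. *Annals of Statistics*.

Chen, M.; Gao, C.; and Ren, Z. 2018. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*.

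Diakonikolas, I.; Iakovidis, G.; Kane, D. M.; and Pittas, T. 2025. Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772.

Falahatgar, M.; Orlitsky, A.; Pichapati, V.; and Suresh, A. T. 2017. Maximum selection and ranking under noisy comparisons. In *ICML*.

Feige, U.; Raghavan, P.; Peleg, D.; and Upfal, E. 1994. Computing with noisy information. *SIAM Journal on Computing*.

Freedman, D. A. 1975. On tail probabilities for martingales. *Annals of Probability*.

Huber, P. J. 1964. Robust estimation of a location parameter. *Annals of Mathematical Statistics*.

Imbens, G. W.; and Rubin, D. B. 1997. Estimating outcome distributions for compliers in instrumental variables models. *Review of Economic Studies*.

Jamieson, K.; and Jain, L. 2018. A bandit approach to multiple testing with false discovery control. In *NeurIPS*.

Katz-Samuels, J.; Blanchard, G.; and Scott, C. 2019. Decontamination of mutual contamination models. *JMLR*.

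Kaufmann, E.; Cappé, O.; and Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.

Kitamura, Y.; and Laage, L. 2018. Nonparametric analysis of finite mixtures. arXiv:1811.02727.

Lin, Z.; Ma, W.; Ren, Z.; and Wei, Y. 2026. Sample-efficient multiple testing with adaptive data collection. arXiv:2609.26651.

Milhaud, X.; Pommeret, D.; Salhi, Y.; and Vandekerkhove, P. 2024. Two-sample contamination model test. *Bernoulli*.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

Wang, H.; and Ramdas, A. 2023. Huber-robust confidence sequences. In *AISTATS*.

Wang, R.; and Ramdas, A. 2022. False discovery rate control with e-values. *JRSS B*.

Xu, Z.; Wang, R.; and Ramdas, A. 2021. A unified framework for bandit multiple testing. In *NeurIPS*.

Zhou, Z.; and Liu, W. 2026. On the robustness of bandit multiple testing.

## Appendix A: Upper Bounds

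Constants are chosen in the order $c_0$, $C_1$, $c$. The constants in $O(\eta)$ are absolute.

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For Lipschitz $\psi$, Fubini's theorem gives
$$\Gamma_{ba}(\psi)=\rho_\nu\int_{\mu_a}^{\mu_b}\mathbb E\psi'(u+Z)\,du.$$
For $|u|\le1$, Markov's inequality gives $\mathbb E\psi_0'(u+Z)\ge\mathbb P(|Z|<2)\ge1/2$. This proves part 1.

Since $\mathbb EZ=0$,
$$\mathbb E\psi_1'(u+Z)=1-\mathbb P(|u+Z|\ge N),\qquad \mathbb E\psi_2'(u+Z)=u-\mathbb E\big[(u+Z)\mathbb I\{|u+Z|\ge N\}\big].$$
Both corrections have absolute value at most $\eta$ by (2). Integrating over $u$ proves part 2.

The identity in part 3 follows from $\chi(\mu+Z)=\chi(\mu)\chi(Z)$. Moreover, $1\ge|\mathbb E\chi(Z)|\ge1-\mathbb E|Z|/2\ge1/2$, and
$$z_j-z_k=2\mathrm i\sin\big((\mu_j-\mu_k)/4\big)\,e^{\mathrm i(\mu_j+\mu_k)/4}.$$
The bounds in part 3 follow from $0.95x\le\sin x\le x$ on $[0,1/2]$. The same display shows that $B_{bg}/B_{ga}$ is a nonzero real multiple of $e^{\mathrm id/4}$, which proves part 4. ∎

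*Proof of Lemma 2.* In round $r\ge1$, pair the survivors, allowing one bye. Estimate their scores within $\alpha_r=(\alpha/8)(4/5)^r$, each with failure probability $\beta2^{-r-1}$, and keep the higher estimate in each pair.

Consider only the match of the best survivor. Except with probability $\beta2^{-r}$, the best surviving score drops by at most $2\alpha_r$. These losses sum to at most $\alpha$, and the failure probabilities sum to at most $\beta$.

At most $4K2^{-r}$ arms play in round $r$. The total cost is therefore $O\big(K\alpha^{-2}\sum_r(25/32)^r(r+\log(2/\beta))\big)$, as required. ∎

### A.2 Calibration

**Proposition 10.** *Under the hypotheses of either upper bound, Algorithm 1 uses*
$$O\big((\rho\Delta)^{-2}(K+V/D^2+1/G^2)\log(1/\delta)\big)$$
*pulls, where $1/G^2$ is omitted for a known rate. On every instance, the following hold together with probability at least $1-\delta/4$.*

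*(a) If the algorithm does not halt, then*
$$|\hat z_a+\kappa\tilde\Gamma_{ka}(\chi)-z_k|\le\Delta/10\quad\text{for all }k.\tag{4}$$

*(b) If $\nu\in\mathcal C$, the algorithm does not halt.*

*Proof.* **Cost.** Suppose $\mathbb E|\psi(R)|^2\le v$ on every arm. Apply Bernstein's inequality to the real and imaginary parts. Then $O\big((v/\alpha^2+\|\psi\|_\infty/\alpha)\log(2/\beta)\big)$ probes give accuracy $\alpha$ with probability at least $1-\beta$. With Lemma 2, this accounts for every use of $\psi_0$ and $\chi$.

For $\psi_1$ and $\psi_2$, the second moment is at most
$$1+\varepsilon N^4+\mathbb E\min\{1+|Z|,N\}^4.$$
The last term is $O(1)$ for sub-Gaussian noise. For $\mathcal N_p$ it is at most $16N^{4-p}$, and $M^{-p}=\Delta^{p/(p-1)}\le\varepsilon$. Hence $v=O(V)$.

The range term is also $O(V/\alpha^2)$, because $\alpha=\rho\eta D\le\Delta$ and $M^2\Delta\le V$. The latter holds since $M^2\Delta=M^{3-p}\le\varepsilon M^4$ for $\mathcal N_p$, and $M^2\Delta\le1$ for sub-Gaussian noise.

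**The good event.** There are at most eight tournaments and estimates, so all succeed with probability at least $1-\delta/4$. Assume that they do.

By (3) and $\varepsilon\theta\le c\Lambda$, every contrast has bias at most $\rho\eta D$. In the unknown-rate model, contrasts of $\chi$ have bias at most $\rho\eta G$. Thus each estimate is within twice its nominal accuracy of the corresponding $\Gamma$. Each tournament winner is within $3\rho\eta$ of the best score computed from $\Gamma$. Lemma 1(1) now gives
$$\mu_{\max}-\mu_b\le6\rho\eta/\rho_\nu,\qquad\mu_a-\mu_{\min}\le6\rho\eta/\rho_\nu.\tag{5}$$

**Part (a).** Put $d=\mu_b-\mu_a$. If Step 2 does not halt, then $\Gamma_{ba}(\psi_1)\ge\rho D/4$. Since $\psi_1$ is nondecreasing and $1$-Lipschitz,
$$\rho_\nu d\ge\rho D/4.\tag{6}$$
The right sides in (5) are then at most $24c_0d\le d$. Consequently $|\mu_k-\mu_a|\le2d$ for all $k$, and $|B_{ka}/B_{ba}|\le5$.

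The errors in Step 2 are at most $2\rho\eta D\le8\eta\rho_\nu d$. By Lemma 1,
$$\hat A_1=\rho_\nu d(1+O(\eta)),\qquad\hat A_2=\rho_\nu d(\bar\mu+O(\eta)),\qquad\hat B_{ba}=B_{ba}(1+O(\eta)).$$
Hence $\hat A_2/\hat A_1=\bar\mu+O(\eta)$. For a known rate, we also get $\hat d=d+O(\eta)$.

For an unknown rate, passing Step 3 implies $|B_{bg}|,|B_{ga}|\ge\rho G/20$. Their estimates therefore have relative error at most $40\eta$. Since $d/2\in(0,1]$, Lemma 1(4) again gives $\hat d=d+O(\eta)$.

In both models, $\hat z_a=z_a+O(\eta)$ and $\hat z_b=z_b+O(\eta)$. By (6),
$$|\kappa|\le\frac{d/2+O(\eta)}{\rho_\nu d/10}\le\frac{5+O(c_0)}\rho\le\frac6\rho,$$
so Step 4 does not halt. Finally, Lemma 1(3) gives
$$\kappa B_{ka}=(\hat z_b-\hat z_a)(1+O(\eta))\,\frac{z_k-z_a}{z_b-z_a}=z_k-z_a+O(\eta),$$
because the fraction has modulus at most $5$. Replacing $B_{ka}$ by $\tilde\Gamma_{ka}(\chi)$ adds an error of at most $6\eta$. For small $c_0$, this proves (4).

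**Part (b).** On $\mathcal C$, (5) gives $d\ge D-12\eta\ge0.9D$. Thus $\hat A_1\ge0.9\rho D(1-\eta)-2\rho\eta D\ge\rho D/2$.

In the unknown-rate model, some mean is at distance at least $G-6\eta\ge0.9G$ from both $\mu_a$ and $\mu_b$. Its score computed from $\Gamma$ is at least $0.18\rho G$. Both estimates in Step 3 therefore have modulus at least $0.18\rho G-5\rho\eta\ge\rho G/10$. Step 4 was handled in part (a). ∎

### A.3 Testing

Condition on a calibration outcome satisfying (4). We have $\operatorname{Im}z_k=\sin(\mu_k/2)$, which is nonpositive for a null arm and at least $0.4\Delta$ if $\mu_k\ge\Delta$. The conditional mean of $Y$ is thus at most $-\lambda$ in the first case and at least $\lambda$ in the second. Hoeffding's lemma gives
$$\mathbb E[e^{\lambda Y}\mid\text{past}]\le e^{-\lambda^2/2}\ \text{ if }\mu_k\le0,\qquad\mathbb E[e^{-\lambda Y}\mid\text{past}]\le e^{-\lambda^2/2}\ \text{ if }\mu_k\ge\Delta.\tag{7}$$

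**FDR.** Each null $E_k$ is a nonnegative supermartingale starting at $1$, so the conditional FDR is at most $\delta/2$. A halt produces no discoveries. Adding the probability of failed calibration bounds the FDR by $3\delta/4$ on every instance.

**TPR.** Let $\nu\in\mathcal C$ and $\ell=\log(4/\delta)$. Rejected e-values are never updated, so rejections are permanent. Let $\tau$ be the first testing round after which every unrejected arm has $\log E_k\le-\ell$.

For $k\in\mathcal H_1$, the process $1/E_k$ is a supermartingale. By Ville's inequality, $\log E_k$ ever falls to $-\ell$ or below with probability at most $\delta/4$. Otherwise $k$ is rejected by round $\tau$. It remains to bound $\tau$, for which we use two pathwise facts.

First, up to round $\tau$, an arm is chosen only when $\log E_k>-\ell$. Hence $\log E_k\ge-\ell-\lambda$ for all $k$ throughout this period.

Second, the $j$th largest e-value never exceeds $e^\lambda\cdot2K/(\delta j)$. Suppose that $j$ arms exceeded this value, and consider the last update to any of them. Just before it, all $j$ values were at least $2K/(\delta j)$. All $j$ arms were then rejected, so none could have been chosen.

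Let $\Phi_n=\sum_{k\in\mathcal H_1}\log E_k-\sum_{k\in\mathcal H_0}\log E_k$, evaluated after $n$ testing rounds. The two facts and $m!\ge(m/e)^m$ give
$$\Phi_n\le H:=m\log\frac{2eK}{\delta m}+K(\ell+1)\qquad\text{for }n\le\tau.$$
By (7), $\exp\big(-\Phi_{n\wedge\tau}+\lambda^2(n\wedge\tau)/2\big)$ is a supermartingale starting at $1$. Therefore $\mathbb P(\tau\ge n)\le e^{H-\lambda^2n/2}$, which is at most $\delta/4$ for $n=\lceil2(H+\ell)/\lambda^2\rceil$.

After calibration and this many testing rounds, each non-null arm is rejected with probability at least $1-3\delta/4$. Adding the cost in Proposition 10 proves both upper bounds. ∎

## Appendix B: Lower Bounds

Fix an FDR-$\delta$ algorithm with TPR at least $1-\delta$ on $\mathcal C$ at time $T$. Write $\mathcal S=\mathcal S_T$, and let $T_j$ count the pulls of arm $j$. For two instances $\nu,\nu'$ and an event $A$ determined by time $T$, Lemma 1 of Kaufmann, Cappé, and Garivier (2016) gives
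$$\sum_j\mathbb E_\nu[T_j]\,\mathrm{KL}(\tilde{\mathbb P}_j\|\tilde{\mathbb P}'_j)\ge\mathrm{kl}\big(\mathbb P_\nu(A),\mathbb P_{\nu'}(A)\big)\ge\mathbb P_\nu(A)\log\frac1{\mathbb P_{\nu'}(A)}-\log2,\tag{8}$$
where $\mathrm{kl}$ is the binary relative entropy.

Let $\varphi$ and $q_0$ be the densities of $\mathcal N(0,1/4)$ and $\mathcal N(0,1)$. Define
$$W(x)=\max_{0\le r\le3}\ \sup_{|v|\le2}|\varphi^{(r)}(x-v)|,\qquad W_-(x)=\inf_{|v|\le2}\varphi(x-v).$$
Comparing Gaussian exponents shows that $W_-\le W\lesssim q_0$ and $\int W^2/W_-<\infty$. Since $\rho+\varepsilon=1$, it follows that
$$h\ge\rho W_-+\varepsilon q_0/2\quad\Longrightarrow\quad\int W^2/h=O(1).\tag{9}$$
Throughout, we bound KL divergences by chi-squared divergences.

### B.1 The First Two Terms

By relabeling the arms at random, we may assume that the algorithm is symmetric. Let $\nu$ have rate $\varepsilon$, noise density $\varphi$ and common outlier density $q_0$. Give $m$ arms mean $\Delta$, one arm mean $-1$, one arm mean $-1/2$, and the rest mean $0$. Then $\nu\in\mathcal C$, and at least $K/4$ arms have mean $0$.

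Obtain $\nu'$ by moving one arm $k$ from $\Delta$ to $0$. Its density changes by at most $\rho\Delta W$. By (9), the KL divergences in both directions are $O(\rho^2\Delta^2)$.

FDR control implies $\mathbb E|\mathcal S\cap\mathcal H_0|\le\delta K$. By symmetry,
$$\mathbb P_{\nu'}(k\in\mathcal S)\le4\delta,\qquad\mathbb E_{\nu'}T_k\le4T/K,\qquad\mathbb P_\nu(k\notin\mathcal S)\le\delta,\qquad\mathbb E_\nu T_k\le T/m.$$
Apply (8) with the instances exchanged and $A=\{k\notin\mathcal S\}$. This gives $\rho^2\Delta^2T\gtrsim K\log(1/\delta)$.

Next take $A=\{k\in\mathcal S,\ |\mathcal S|\le2m\}$. If $|\mathcal S|>2m$, more than half of the discoveries are false. Hence $\mathbb P_\nu(A)\ge1-3\delta$, while symmetry gives $\mathbb P_{\nu'}(A)\le8m/K$. By (8),
$$O(\rho^2\Delta^2T/m)\ge\tfrac12\log\frac K{8m}-\log2.$$
Together with the previous bound, this gives the first two terms of both theorems. The argument also applies when $\varepsilon=0$.

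### B.2 The Calibration Terms and Impossibility

**Lemma 11.** *Let $\nu\in\mathcal C$ have rate $\varepsilon$ and common outlier density $q$. Let $\mu_j'\le0$, $Z'$ and $\varepsilon'$ be means, noise and a rate allowed by the model. Suppose that, for each $j$, the signed measure*
$$(1-\varepsilon')\,\mathrm{Law}(\mu_j'+Z')-\rho\,\mathrm{Law}(\mu_j+Z)$$
*has a density $J_j$ with $|J_j|\le\varepsilon q/2$.*

*(a) If $\varepsilon\theta\ge\max_{j,k}\|J_j-J_k\|_1$, then $T^*=\infty$.*

*(b) Complete $\nu'$ with the common outlier density $(\varepsilon q-J_K)/\varepsilon'$. Let $h_j\ge\varepsilon q/2$ be the density of the absolutely continuous part of $\tilde{\mathbb P}'_j$. Then*
$$\sum_j\mathbb E_\nu[T_j]\int\frac{(J_j-J_K)^2}{h_j}\ge\frac12\log\frac1\delta.$$

*Proof.* We have $\int J_j=\varepsilon-\varepsilon'$. Hence $\varepsilon'\ge\varepsilon/2$, and each $(\varepsilon q-J_j)/\varepsilon'$ is a probability density. The event $\{\mathcal S\ne\emptyset\}$ has probability at least $1-\delta$ under $\nu$, and at most $\delta$ under any all-null instance.

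For (a), give arm $j$ the outlier density $(\varepsilon q-J_j)/\varepsilon'$. The pairwise total variation distances are $\|J_j-J_k\|_1/(2\varepsilon')\le\theta$. This all-null instance has exactly the observed laws of $\nu$, a contradiction.

For (b), the difference $\tilde{\mathbb P}'_j-\tilde{\mathbb P}_j$ has density $J_j-J_K$. Apply (8) with $A=\{\mathcal S\ne\emptyset\}$. ∎

We use three constructions. In the first two, $m$ arms have mean $\Delta$, and the rest, including arm $K$, have mean $\Delta-D$. For Theorem 6 with $G>0$, move one null arm other than $K$ to $\Delta-G$. Set $\mu_j'=\mu_j-\Delta$ and $\varepsilon'=\varepsilon$.

**Construction 1: moving the tail.** Let $L=c_1M$ and $w=\Delta/(2L)$, where $c_1$ is a small constant chosen before $c$. Assumption 3 gives $\Delta/M\le c\varepsilon$ and makes $M$ large. We may thus assume $L\ge1$ and $w\le\varepsilon/12$.

Let $f$ be the symmetric triangular density on $[0,2L]$. It has mean $L$, maximum $1/L$ and Lipschitz constant $1/L^2$. Put $x_0=-\Delta/(2(1-w))$.

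Let $Z$ equal $x_0$ with probability $1-w$, and otherwise have density $f$. Let $Z'-\Delta$ equal $x_0$ with probability $1-w$, and otherwise have density $f(-\cdot)$. Both $Z$ and $Z'$ have mean zero.

Both variables are bounded in modulus by $3\Delta$ with probability at least $1-w$, and always by $3L$. Any centered $X$ with these properties belongs to the noise class, for small $c_1$ and $c$:

- For $\mathcal N_p$, we have $\mathbb E|X|^p\le(3\Delta)^p+3^pc_1^{p-1}/2\le1$.
- For sub-Gaussian noise, it suffices that $\mathbb Ee^{C_2X^2}\le2$ for an absolute constant $C_2$ (Vershynin 2018, Proposition 2.5.2). Here $\mathbb Ee^{C_2X^2}\le e^{9C_2\Delta^2}+\Delta^{1-9C_2c_1^2}\le2$.

The atoms of $\mu_j+Z$ and $\mu_j'+Z'$ coincide, so
$$J_j(x)=\rho w\,[f(\mu_j-x)-f(x-\mu_j)].$$
Let $q$ be uniform on $[-3L,3L]$, which contains the support of every $J_j$. On this interval, $|J_j|\le w/L\le\varepsilon q/2$ and $|J_j-J_k|\le\rho wD/L^2$. Therefore
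$$\int\frac{(J_j-J_K)^2}{h_j}\le\frac{18\rho^2\Delta^2D^2}{\varepsilon L^4},\qquad\|J_j-J_k\|_1\le\frac{3\rho\Delta D}{L^2}.$$
Lemma 11 gives $T\gtrsim\varepsilon M^4(\rho\Delta D)^{-2}\log(1/\delta)$. It also gives $T^*=\infty$ when $\varepsilon\theta\ge C\rho\Delta D/M^2$.

For $\mathcal N_p$ we have $\varepsilon M^4\ge\varepsilon M^p\ge1$, so this yields the entire term $V/D^2$.

**Construction 2: moving the bulk.** For sub-Gaussian noise, let $Z$ and $Z'$ have density $\varphi$, and take $q=q_0$. Then
$$J_j(x)=\rho\,[\varphi(x-\mu_j+\Delta)-\varphi(x-\mu_j)].$$
Since $\Delta\le c\varepsilon$, we have $|J_j|\le\Delta W\le\varepsilon q_0/2$. Also $|J_j-J_K|\le\rho\Delta DW$. Lemma 11(b) and (9) give $T\gtrsim(\rho\Delta D)^{-2}\log(1/\delta)$. This completes the proof of Theorem 4.

**Construction 3: changing the rate.** In the unknown-rate model, let $\mu_j=\Delta-u_j$. Take $u_j=0$ for $m$ arms, $u_j=G$ for one further arm if $G>0$, and $u_j=1$ for the rest, including arm $K$. Take $q=q_0$.

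Let $X$ have density $\varphi$, and let $U$ be independent and uniform on $[-1/2,1/2]$. With $r=1-2\Delta$, set
$$Z=X+rU,\qquad Z'=X+U,\qquad\mu_j'=-ru_j,\qquad1-\varepsilon'=\rho/r.$$
Both noises are $1$-sub-Gaussian and have fourth moment below $1$. Thus $\nu\in\mathcal C$. Since $\Delta\le c\varepsilon$, we have $\varepsilon'\in(0,\varepsilon)$.

Here $J_j=J(u_j,\cdot)$, where
$$J(u,x)=\frac\rho r\,\mathbb E\varphi(x+ru-U)-\rho\,\mathbb E\varphi(x-\Delta+u-rU).$$
Equivalently, $J(u,\cdot)$ is $\rho/r$ times the convolution of $\varphi$ with
$$\mathbb I_{[-ru-1/2,\ -ru+1/2]}-\mathbb I_{[2\Delta-u-1/2,\ 1/2-u]}.$$
At both $u=0$ and $u=1$, this difference equals $\mathbb I_{[-1/2,\,2\Delta-1/2]}$ almost everywhere. Hence $J(0,\cdot)=J(1,\cdot)$, and this function is bounded by $4\Delta W$.

For $u\in[0,1]$,
$$\partial_u^2J(u,x)=\rho\,\mathbb E\big[r\varphi''(x+ru-U)-\varphi''(x-\Delta+u-rU)\big].$$
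The two arguments lie within $2$ of $x$ and differ by at most $4\Delta$. Therefore $|\partial_u^2J|\le6\rho\Delta W$. The error bound for linear interpolation gives
$$|J(u,\cdot)-J(1,\cdot)|\le3\rho\Delta\,u(1-u)\,W.$$
It follows that $|J_j-J_K|\le3\rho\Delta GW$ and $|J_j|\le7\Delta W\le\varepsilon q_0/2$.

For $G>0$, Lemma 11(b) and (9) give $T\gtrsim(\rho\Delta G)^{-2}\log(1/\delta)$. Lemma 11(a) gives $T^*=\infty$ when $\varepsilon\theta\ge C\rho\Delta G$, including the case $G=\theta=0$. This completes the proof of Theorem 6. ∎

### B.3 Uniform Sampling and Remark 7

In Constructions 1 and 2 with a known rate, $J_j=J_K$ for every null arm. Lemma 11(b) therefore shows that
$$\sum_{j\in\mathcal H_1}\mathbb E_\nu T_j\gtrsim V(\rho\Delta D)^{-2}\log(1/\delta)$$
on one of these instances. Under uniform sampling the left side is $mT/K$, which proves the claim in Section 4.

Now allow each arm its own noise law, and modify Construction 1 as follows. The clean law of arm $j$ puts mass $1-w$ at $(\mu_j-\Delta/2)/(1-w)$ and mass $w$ on the unshifted density $f$. Its mean is $\mu_j$. Replacing $f$ by $f(-\cdot)$ lowers every mean by $\Delta$.

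After centering, all these laws satisfy the bounds $3\Delta$ and $3L$ used in Construction 1, so they belong to the noise class. The function $J_j=\rho w[f(-\cdot)-f]$ no longer depends on $j$. The proof of Lemma 11(a) thus gives an indistinguishable all-null instance with $\theta=0$.

Finally, if all means equal $\Delta$ in the original Construction 1, the $J_j$ again coincide, and the same conclusion holds. ∎
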